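# UNIVERSAL COMPUTATION VIA BFGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Overton showed that BFGS with their bisection line search, applied to the absolute value function, computes a binary expansion of its starting point. We ask what else the method can compute, and show that it can run any program. We construct a convex semi-algebraic function on $\mathbf R^9$, with compact sublevel sets and twice continuously differentiable except at one point, for which no algorithm can decide whether the BFGS function values from a given rational starting point converge to the minimum. For a second such function, whose exceptional point is its unique minimizer, finite termination is undecidable. The method is unmodified. It runs in exact arithmetic from the identity matrix, with any Armijo parameter in $(0,1/3]$ and any Wolfe parameter in $[1/2,1)$. Our starting points are special, and we prove nothing about random initialization.

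**Key words.** BFGS, quasi-Newton, nonsmooth, convex, semi-algebraic, line search, undecidability

**AMS subject classifications.** 90C30, 65K05, 03D35

## 1. Introduction.

The subject of this paper is the BFGS method, with the inexact line search of Lewis and Overton [LO08, LO13], viewed as a computing device.

For a convex, twice continuously differentiable function with compact sublevel sets, the outcome of the method is never in doubt: by a theorem of Powell [Pow76], the function values tend to the minimum. For the simplest nonsmooth function, $f(x)=|x|$, Lewis and Overton found a more intricate but still complete description [LO08, Theorem 3.4]. With Armijo parameter zero, BFGS carries out an algorithm for expanding $x_0$ as an alternating series of powers of two. It terminates if the expansion is finite, and otherwise converges with R-linear rate $1/2$ per function trial.

So on one convex function, BFGS executes a recognizable program. *Which programs can it execute on other convex functions?* In particular, can we always tell from the starting point, as we can for $|x|$, how the run will end? We show that every program occurs, and that we cannot tell, even when the function has just one point of nonsmoothness.

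Much has been learned about nonsmooth BFGS since [LO08]. Guo and Lewis [GL18] extended Powell's theorem to convex functions whose Hessian is continuous and positive definite away from the minimizers. Xie [Xie26] proved convergence of all infinite runs for norms and several other convex classes. He also found a convex polyhedral function on which BFGS follows a self-similar three-step cycle to a nonstationary corner. Chen [Che26] used attracting cycles to produce arbitrarily slow linear convergence on semi-algebraic functions. Self-similar cycles appear earlier in the smooth nonconvex counterexamples of Dai [Dai02] and Mascarenhas [Mas04].

Our construction also rests on such a cycle, and its limit is a corner of the kind in [Xie26]. The new feature is that the cycle carries data and applies a prescribed map to them. Consequently, for one fixed convex function, no computable criterion separates the starting points that succeed from those that fail.

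The computational power of the simplex method is studied in [DS19, FS15], and that of online gradient descent in [CRW19]. Encoding machines by planar maps is a standard technique [Moo90, KCG94], which we borrow in Section 5. The strategy of embedding general dynamical systems in a restricted class appears, for example, in [Tao17]. We know of no published result of this type for a quasi-Newton method.

In Section 2 we fix the method and its parameter range, and prove two identities for the update. In Section 3 we construct a cycle of four updates in three variables. In Section 4 we show that BFGS on a suitable convex function iterates any prescribed $C^2$ semi-algebraic map of a sphere, for as long as the orbit stays in a fixed equatorial belt. Section 5 derives the undecidability results, and Section 6 closes with a conjecture.

The main obstacle is that BFGS has a memory, the matrix $H_k$, which the objective function cannot see. Any gradient that moves the data also alters this matrix. We therefore arrange that every four steps restore the matrix exactly, up to a rescaling that does not depend on the data. Two variables serve as a clock. The data are stored as the direction of a vector in one block of variables, and once per cycle a Newton-like step empties that block. A slight twist in the gradient makes the same step write the new data into a second block. While this continues, the iterates approach a point that is not a minimizer. If the data reach a halting value, one step escapes to a region where Powell's theorem applies.

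## 2. The Method.

Given $x_0$ and a positive definite matrix $H_0$, BFGS sets $g_k=\nabla f(x_k)$ and

$$s_k=-t_kH_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k,$$

$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{y_k^Ts_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{y_k^Ts_k}\Big)+\frac{s_ks_k^T}{y_k^Ts_k}.$$

The secant equation $H_{k+1}y_k=s_k$ holds, and the inverses $B_k=H_k^{-1}$ satisfy

$$B_{k+1}=B_k-\frac{g_kg_k^T}{g_k^TH_kg_k}+\frac{y_ky_k^T}{y_k^Ts_k}.\tag{2.1}$$

We write $\sigma_k=-g_k^Ts_k$ and $\theta_k=y_k^Ts_k/\sigma_k$.

The step size comes from [LO08, Algorithm 2.6]. Let $h(t)=f(x_k-tH_kg_k)-f(x_k)$. The search seeks $t$ satisfying the Armijo condition $h(t)<c_1h'(0)t$ and the Wolfe condition $h'(t)>c_2h'(0)$. It first tries $t=1$. An Armijo failure makes $t$ the upper end of a bracket, and a Wolfe failure alone makes it the lower end, which is initially zero. The next trial is the midpoint of the bracket, or $2t$ if there is no upper end yet. The search terminates whenever $h$ is semi-algebraic and bounded below and $h'(0)<0$ [LO08, Theorem 2.7]. Throughout, we assume

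$$0<c_1\le\tfrac13,\qquad \tfrac12\le c_2<1.\tag{2.2}$$

A run *succeeds* if it stops at a minimizer, or is infinite with $f(x_k)\to\min f$.

We use Powell's theorem in the following form [Pow76], [GL18, Theorem 3.1 of the arXiv version]. *Let $f$ be convex and $C^2$ on an open convex set $U$, and suppose $\{x\in U:f(x)\le f(x_0)\}$ is compact. Then every infinite BFGS sequence in $U$ satisfying the Armijo and Wolfe conditions has $f(x_k)\to\min_U f$.*

We also use invariance. Under the substitution $x=x'+L\tilde x$, $\tilde f=cf$, with $L$ invertible and $c>0$, a run for $f$ becomes a run for $\tilde f$ with the same step sizes and with $\tilde H_k=c^{-1}L^{-1}H_kL^{-T}$.

LEMMA 2.1 (line search). *Let $f$ be convex, let $t=2^{-i}$ for an integer $i\ge0$, and put $s=-tH_kg_k$ and $\sigma=-g_k^Ts$. Suppose $f$ is differentiable at $x_k+s$, and*

$$f(x_k)-f(x_k+s)>\sigma/3,\qquad \nabla f(x_k+s)^Ts>-\sigma/2.$$

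*If $i>0$, suppose also that $f(x_k+2s)\ge f(x_k)$. Then the line search returns $t$ after $i+1$ trials.*

**Proof** If $i>0$, convexity gives $h\ge0$ on $[2t,\infty)$, so the trials $1,\frac12,\dots,2t$ fail the Armijo condition. By (2.2), the trial $t$ satisfies both conditions. □

When $\nabla f(x_k+s)$ is the next gradient $g_{k+1}$, the second inequality of the lemma says that $\theta_k>1/2$.

The next two lemmas concern the update alone, with the gradients and step sizes prescribed.

LEMMA 2.2 (one update). *Suppose $\theta_k>0$, and let $q=g_k+y_k/\theta_k$. Then $q^Ts_k=0$ and*

$$H_{k+1}g_{k+1}=H_kq+\Big(1-\frac1{\theta_k}-\frac{q^TH_kq}{\sigma_k}\Big)s_k.$$

**Proof** The first claim is immediate, and it gives $g_k^TH_kq=0$. Hence $y_k^TH_kq=\theta_kq^TH_kq$, and the update formula yields $H_{k+1}q=H_kq-(q^TH_kq/\sigma_k)s_k$. Now use $g_{k+1}=q+(1-1/\theta_k)y_k$ and the secant equation. □

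LEMMA 2.3 (two updates). *In $\mathbf R^2$, start from $\operatorname{diag}(h,\eta)$ and perform two updates with step sizes $t,t'$ and gradients*

$$(c,0),\qquad(0,\beta),\qquad(-\alpha c,0),$$

*where $c\beta\ne0$ and $\alpha>0$. Put $\sigma=tc^2h$ and $\sigma'=t'\beta^2\eta$. The steps are $-\sigma(1/c,0)$ and $-\sigma'(1/c,1/\beta)$, and the corresponding values of $\theta$ are $1$ and $1+\alpha$. The off-diagonal entry of the final matrix $B$ is*

$$c\beta\Big(\frac{\alpha}{(1+\alpha)\sigma'}-\frac1\sigma\Big).$$

*If this entry vanishes, the final matrix $H$ is $\operatorname{diag}\big((\sigma-\sigma')/c^2,\;t'\eta\big)$.*

**Proof** The first step is clear, and the second follows from Lemma 2.2 with $\theta=1$ and $q=(0,\beta)$. The gradient differences are $(-c,\beta)$ and $(-\alpha c,-\beta)$, so (2.1) gives the off-diagonal entry. If it vanishes, then $\sigma'/\alpha=\sigma-\sigma'$, and the secant equation determines the diagonal. □

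The same proof shows that, along a smooth family of data, if the off-diagonal entry vanishes to first order, then the formula for $H$ holds to first order.

## 3. A Four-Step Cycle.

Define constants

$$\tau=\frac{2-\sqrt3}{4}\approx0.067,\qquad \bar\alpha=\frac{1-\tau}{\tau}\approx13.93,$$

so that $\tau(1-\tau)=1/16$ and $1/\tau=1+\bar\alpha$. Let $\rho=2^{-N}$ for an integer $N\ge5$, and put $\mu=\sqrt\rho$.

In $\mathbf R^3$, with coordinates $(b,v,a)$, consider four updates starting from $H_0=\operatorname{diag}(1,\eta,1)$. The step sizes are

$$(t_0,t_1,t_2,t_3)=(1,\rho,16\rho,1),$$

and the gradients are

$$g_0=g_4=(1,\epsilon,0),\quad g_1=(\kappa_1,1,\delta),\quad g_2=(-\alpha,\epsilon,0),\quad g_3=(\kappa_3,\epsilon,\beta).$$

When $\epsilon>0$, all these gradients have positive $v$-component. This is what will make the limit of the cycle nonstationary.

PROPOSITION 3.1 (the cycle closes). *Fix $\rho$. For all small $\epsilon\ge0$ there are parameters $\kappa_1,\kappa_3,\delta,\alpha,\beta,\eta$, depending continuously on $\epsilon$, such that every $\theta_k$ is positive and*

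$$H_4=\operatorname{diag}(\rho,\rho\eta,1).\tag{3.1}$$

*At $\epsilon=0$ they are*

$$\kappa_1=\kappa_3=\delta=0,\qquad\alpha=\bar\alpha,\qquad\beta=\sqrt{\bar\alpha\rho},\qquad\eta=(1-\tau)/\rho.$$

*For $\epsilon>0$ we have $\delta>0$. For rational $\epsilon$ the parameters are algebraic numbers.*

**Proof** At $\epsilon=0$, with the stated parameters, Lemma 2.3 in the $(b,v)$ plane gives $H_2=\operatorname{diag}(\tau,1-\tau,1)$. A second application, in the $(b,a)$ plane with $c=-\bar\alpha$, gives (3.1). For later use we record the steps:

$$\begin{array}{c|cccc}k&0&1&2&3\\ \hline s_k&(-1,0,0)&-(1-\tau)(1,1,0)&(\rho/\tau,0,0)&(\rho,0,-\beta)\\ \sigma_k&1&1-\tau&\bar\alpha\rho/\tau&\bar\alpha\rho\\ \theta_k&1&1+\bar\alpha&1&1+1/\bar\alpha\end{array}\tag{3.2}$$

For general parameters near these, summing (2.1) gives

$$(B_4)_{va}=\delta\Delta-\frac{\beta\epsilon}{g_3^TH_3g_3},\qquad \Delta=\frac{1-\epsilon}{y_0^Ts_0}+\frac{1-\epsilon}{y_1^Ts_1}-\frac1{g_1^TH_1g_1}.\tag{3.3}$$

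At the base point, $\Delta=(1-\rho)/(1-\tau)>0$.

Condition (3.1) consists of six equations in six parameters. We claim that their Jacobian at the base point is nonsingular. Keep $\epsilon=0$, and suppose (3.1) holds to first order along a line through the base parameters. Write $\equiv$ for equality to first order. We show that each parameter is constant on the line.

The vectors $g_2,g_3,g_4$ have zero $v$-component. Hence (2.1) gives $B_2e_v=B_4e_v\equiv e_v/(\rho\eta)$, where $e_v$ is the coordinate vector. Take the inner product with $s_1$. The left side becomes $(y_1)_v=-1$, while Lemma 2.2 gives $(s_1)_v=-\rho\eta/(1-\kappa_1)$. Thus $\kappa_1\equiv0$. Equation (3.3) gives $\delta\equiv0$.

Lemma 2.3 now applies to the first two updates, and $(B_2)_{bv}\equiv0$. Writing $\tau'=1/(1+\alpha)$, we obtain

$$\rho\eta\equiv1-\tau',\qquad H_2\equiv\operatorname{diag}(\tau',1-\tau',1).$$

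Next take the inner product of $B_4e_a\equiv e_a$ with $s_3$. We have $(y_3)_a=-\beta$, and Lemma 2.2 gives $(s_3)_a\equiv-\beta/(1+\kappa_3/\alpha)$. Thus $\kappa_3\equiv0$. Lemma 2.3 now applies to the last two updates, and gives

$$\beta^2\equiv\tau'\sigma_2,\qquad \sigma_2\equiv16\rho\alpha^2\tau',\qquad \rho\equiv(H_4)_{bb}\equiv16\rho\,\tau'(1-\tau').$$

Since $\tau\ne1/2$, the last relation forces $\tau'\equiv\tau$. So $\alpha$, $\eta$ and $\beta$ are constant too, proving the claim.

The implicit function theorem supplies the parameters for small $\epsilon$, and (3.3) shows that $\delta>0$ when $\epsilon>0$. For rational $\epsilon$, the parameters form a nonsingular solution of a system of rational equations over $\mathbf Q$, so they are algebraic. □

We now assign positions. Let $z_0,\dots,z_4$ be the points of the $(b,v)$ plane whose successive differences are the $(b,v)$ parts of $s_0,\dots,s_3$, and which satisfy $z_4=\rho z_0$. Let $\ell_k=-(s_0+\dots+s_{k-1})_a$, so that $\ell_0=\ell_1=0$, and put

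$$R=\ell_4/\sqrt{1+\rho}.$$

At $\epsilon=0$, table (3.2) gives $\ell_2=\ell_3=0$, $R^2=\bar\alpha\rho/(1+\rho)$, and

$$z_0=(1+\bar b,\bar v),\quad z_1=(\bar b,\bar v),\quad z_2=\rho(\bar b-1/\tau,\bar v),\quad z_3=\rho(\bar b,\bar v),\tag{3.4}$$

where

$$\bar b=\frac{1-\tau-\rho/\tau}{1-\rho}\;<\;\bar v=\frac{1-\tau}{1-\rho}.$$

## 4. Programming the Objective Function.

Let $d\ge2$, and let $T$ be a $C^2$ semi-algebraic map of the unit sphere $S^{d-1}\subset\mathbf R^d$ into itself. Fix a point $u_*\in S^{d-1}$, which will signal halting, and define the belt

$$\Sigma=\{u\in S^{d-1}:|u^Tu_*|\le1/10\}.$$

Write points of $\mathbf R^{2d+3}$ as $x=(z,\omega)$, where $z=(b,v)\in\mathbf R^2$ and $\omega=(w,w',\zeta)\in\mathbf R^d\times\mathbf R^d\times\mathbf R$. Define $M(z,\omega)=(\rho z,\mu\omega)$, and let $J$ exchange $w$ and $w'$.

### 4.1. Carrying the data.

For $u\in S^{d-1}$, define a unit vector and five points by

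$$e(u)=\frac{(u,-\mu T(u),0)}{\sqrt{1+\rho}},\qquad X_k(u)=\big(z_k,\;(Ru,0,0)-\ell_ke(u)\big)\quad(0\le k\le4).$$

The choice of $R$ gives the key relation

$$X_4(u)=MJ\,X_0(T(u)).\tag{4.1}$$

We embed the cycle of Section 3 by identifying the $a$-axis with the direction $e(u)$, and keep the notation $g_k,s_k,H_k$. The initial matrix $H_0=\operatorname{diag}(1,\eta,I)$ is independent of $u$. The updates leave it unchanged on the orthogonal complement of the embedded space, so by (3.1),

$$H_4=\operatorname{diag}(\rho,\rho\eta,I)=\rho^{-1}MH_0M.\tag{4.2}$$

We need a convex function with the correct gradients for all $u$ at once.

LEMMA 4.1 (twisted quadratics). *There is $\nu_0>0$, depending only on $T$, with the following property. For $|\nu|\le\nu_0$ there is a nonnegative convex semi-algebraic function $Q_\nu(w,w')$ that is positively homogeneous of degree two, symmetric in $w$ and $w'$, and $C^2$ away from zero. For $u\in S^{d-1}$ and $|A'|<A/2$, it satisfies*

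$$\begin{aligned}Q_\nu(Au,A'T(u))&=\tfrac12(A^2+A'^2)-\nu AA',\\ \nabla Q_\nu(Au,A'T(u))&=\big((A-\nu A')u,\;(A'-\nu A)T(u)\big).\end{aligned}$$

**Proof** Let $\Theta(w)=\|w\|T(w/\|w\|)$. Choose a $C^2$ piecewise polynomial $\chi$, equal to one on $[0,1/4]$ and zero on $[1/2,\infty)$. Set

$$\Gamma(w,w')=\chi\Big(\frac{\|w'\|^2}{\|w\|^2}\Big)\Theta(w)^Tw'+\chi\Big(\frac{\|w\|^2}{\|w'\|^2}\Big)\Theta(w')^Tw,$$

where a term is zero if its denominator vanishes. This function is homogeneous of degree two and $C^2$ away from zero, so its Hessian is bounded there. Therefore

$$Q_\nu=\tfrac12(\|w\|^2+\|w'\|^2)-\nu\Gamma$$

is convex and nonnegative for small $|\nu|$.

Near the points in question, $\Gamma=\Theta(w)^Tw'$. Differentiating $\|\Theta(w)\|^2=\|w\|^2$ gives $D\Theta(Au)^TT(u)=u$, and the formulas follow. □

Take $\rho$ so small that $\mu<\nu_0$. At $X_1(u)$ we have $(A,A')=(R,0)$, so the $\omega$-gradient of $Q_\mu$ is $\ell_4e(u)$. At $X_3(u)$ we have

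$$A=R-\frac{\ell_3}{\sqrt{1+\rho}},\qquad A'=\frac{\mu\ell_3}{\sqrt{1+\rho}}.$$

With these values, define

$$\nu=\frac{A'+\mu A}{A+\mu A'},\qquad \beta'=\frac{\beta}{(A-\nu A')\sqrt{1+\rho}}.$$

Then $A'-\nu A=-\mu(A-\nu A')$, so the $\omega$-gradient of $\beta'Q_\nu$ at $X_3(u)$ is $\beta e(u)$. At $\epsilon=0$ we have $\nu=\mu$ and $\beta'=1$.

For small $\epsilon\ge0$, the following functions are therefore convex:

$$\begin{aligned}P_0&=b+\epsilon v,&P_1&=\kappa_1b+v+(\delta/\ell_4)Q_\mu,\\ P_2&=-\alpha b+\epsilon v,&P_3&=\kappa_3b+\epsilon v+\beta'Q_\nu,\\ P_4&=20(b-3v)+\zeta.\end{aligned}$$

For $0\le k\le3$ they satisfy $\nabla P_k(X_k(u))=g_k$. The piece $P_4$ will only serve to reject trial steps.

### 4.2. The exit.

Take $u=u_*$, and write $X=X_2(u_*)=(z_2,\omega_2)$. We choose a different gradient at $X$, aimed at the point

$$Y=(0,-V\rho,0,0,-Z\rho).$$

Here $V=500$, and $Z$ is a large absolute constant fixed below.

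There is a unique decomposition

$$64(X-Y)=H_1q+\lambda s_1,\qquad q^Ts_1=0,$$

and in it $\lambda=-64\,g_1^T(X-Y)/\sigma_1$. Define

$$\frac1\theta=1-\lambda-\frac{q^TH_1q}{\sigma_1},\qquad g_*=\theta q+(1-\theta)g_1.$$

We shall see that $\theta$ is close to one. By Lemma 2.2, if the gradient at $X$ is $g_*$, then $\theta_1=\theta$, and the next step with step size $1/64$ leads from $X$ to $Y$.

Split $g_*=(\gamma,\psi)$ into its $z$ and $\omega$ parts, and put

$$P_5(z,\omega)=\gamma^Tz+\frac{(\psi^T\omega)^2}{2\psi^T\omega_2},\qquad P_6=P_5\circ J.$$

Provided $\psi^T\omega_2>0$, these functions are convex, and $\nabla P_5(X)=g_*$.

LEMMA 4.2 (exit estimates). *Let $\epsilon=0$. The following hold as $\rho\to0$, uniformly in $u\in S^{d-1}$.*

(i) *We have $\theta=1+O(\rho)$ and $\psi^T\omega_2>0$, and $\sigma_*:=g_*^T(X-Y)=64\bar\alpha\rho+O(\rho^2)$.*

(ii) *At $X_0(u)$ and $X_1(u)$, both $P_5$ and $P_6$ are $O(\rho)$. At $X_2(u)$ and $X_3(u)$,*

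$$P_5=32\bar\alpha\rho\,(u^Tu_*)^2+O(\rho^2),\qquad P_6=O(\rho^2).$$

(iii) *For a suitable constant $Z$, the pieces $P_4,P_5,P_6$ are negative at $Y$, and*

$$P_5(2Y-X)>P_5(X),\qquad P_5\big(\tfrac12(X+Y)\big)=8\bar\alpha\rho+O(\rho^2).$$

**Proof** By (2.1), the matrix $B_1$ is the identity on the $\omega$ variables. On the $(b,v)$ plane it equals $e_ve_v^T/\eta+y_0y_0^T$, where $y_0=(-1,1)$. Using (3.2) and (3.4), we find

$$\lambda=-\frac{64\rho(\bar v+V)}{1-\tau},\qquad q=\big(-D,\;D,\;64Ru_*,\;0,\;64Z\rho\big),$$

where $D=64\rho(V+1/\tau+\bar v-\bar b)$. Hence

$$q^TH_1q/\sigma_1=64^2\rho/\tau+O(\rho^2),$$

and $\theta=1+O(\rho)$. The $v$-component of $g_*$ is $\theta(D-\lambda-q^TH_1q/\sigma_1)$. Therefore

$$\gamma=64\rho\Big(-V-\frac1\tau,\;\;1+V+\frac V{1-\tau}-\frac{63}\tau\Big)+O(\rho^2),\qquad\psi=64\theta\,(Ru_*,0,Z\rho).\tag{4.3}$$

Write $Y=(z_Y,\omega_Y)$, and put

$$m_1=\psi^T\omega_2=64\theta R^2,\qquad m_2=-\psi^T\omega_Y=64\theta Z^2\rho^2.$$

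Since $R^2=\bar\alpha\rho+O(\rho^2)$, parts (i) and (ii) and the midpoint formula follow by substitution.

With $V=500$, the second entry in the parentheses in (4.3) exceeds $96$. Thus

$$P_5(Y)=P_6(Y)=-V\rho\gamma_v+\frac{m_2^2}{2m_1}$$

is negative for small $\rho$, since the first term has order $\rho^2$ and the second has order $\rho^3$. Also $P_4(Y)=(60V-Z)\rho$, which is negative if $Z>60V$. Finally,

$$P_5(2Y-X)-P_5(X)\ge2m_2-2\gamma^T(z_2-z_Y).$$

Both terms on the right have order $\rho^2$, and the leading coefficient of the second does not depend on $Z$. So the right side is positive for large fixed $Z$ and small $\rho$. □

### 4.3. The simulation.

We now combine the pieces, using a smoothed maximum described in Appendix A.

THEOREM 4.3 (BFGS iterates $T$). *Let $T$, $u_*$ and $\Sigma$ be as above. There is a convex semi-algebraic function $f$ on $\mathbf R^{2d+3}$ that has compact sublevel sets, is $C^2$ except at the origin, and satisfies $f(0)=0>\min f$. There are also $\rho=2^{-N}$, $z_0$, $R>0$ and a positive diagonal matrix $H_0$ such that the following holds for all parameters satisfying (2.2).*

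*Let $u_0\in S^{d-1}$ and $u_{j+1}=T(u_j)$. Start BFGS at $x_0=(z_0,Ru_0,0,0)$ with the matrix $H_0$, and suppose $u_0,\dots,u_{j-1}\in\Sigma$.*

(a) *After $2Nj$ trials the method reaches*

$$x_{4j}=J^j\big(\rho^jz_0,\;\rho^{j/2}Ru_j,\;0,\;0\big),\qquad\text{with } f(x_{4j})=\rho^jf(x_0)>0.$$

(b) *If in addition $u_j=u_*$, then $f(x_{4j+3})<0$ and the run succeeds.*

*If $T$ and $u_*$ are defined over the real algebraic numbers, then so are $f$, $z_0$, $R$ and $H_0$.*

**Proof** Let $F=\max\{P_0,\dots,P_6\}$. We choose first $\rho$, then $\epsilon$, and finally the width of the smoothing.

*The inequalities at $\epsilon=0$.* Equations (3.2) and (3.4) and Lemma 4.2 give the following table. The errors are $O(\rho)$ in the first two rows and $O(\rho^2)$ in the others. The last column refers to the step leaving the point.

| point | largest piece | its value | bound on the other pieces | $\sigma$ |
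|---|---|---|---|---|
| $X_0(u)$, any $u$ | $P_0$ | $2-\tau$ | $1-\tau$ | $1$ |
| $X_1(u)$, any $u$ | $P_1$ | $1-\tau$ | see below | $1-\tau$ |
| $X_2(u)$, $u\in\Sigma$ | $P_2$ | $(\bar\alpha+\tau)\bar\alpha\rho$ | $\bar\alpha\rho/2$ | $(1+\bar\alpha)\bar\alpha\rho$ |
| $X_3(u)$, $u\in\Sigma$ | $P_3$ | $\bar\alpha\rho/2$ | $0.32\,\bar\alpha\rho$ | $\bar\alpha\rho$ |
| $X=X_2(u_*)$ | $P_5$ | $32\bar\alpha\rho$ | $14\bar\alpha\rho$ | $64\bar\alpha\rho$ |

At $X_1(u)$ we have exactly $P_0=\bar b<\bar v=P_1$, and the remaining pieces are at most $O(\rho)$. So for small $\rho$, the listed piece is strictly the largest in every row. By (4.1), the value at $X_4(u)$ is $\rho$ times that at $X_0(T(u))$.

We check Lemma 2.1 for the four ordinary steps. As $\rho\to0$, the ratios of the decrease in $F$ to $\sigma_k$ tend to

$$1,\qquad1,\qquad\frac{\bar\alpha+\tau-1/2}{1+\bar\alpha}>0.9,\qquad\frac12-\frac{2-\tau}{\bar\alpha}>0.36.$$

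All exceed $1/3$, and every $\theta_k$ is at least one. For the two steps with $t_k<1$, the doubled step increases $F$, because

$$P_2(X_1(u)+2s_1)=\bar\alpha(1-\tau)+O(\rho),$$

$$P_4(X_2(u)+2s_2)=20\rho\big(1/\tau-2(1-\tau)\big)+O(\rho^2)>18\bar\alpha\rho.$$

When $u=u_*$, the first two steps pass the same tests, since $F(X)=O(\rho)$ and $\theta=1+O(\rho)$.

For the step from $X$ to $Y$, we have $F(Y)=0$, so the ratio of the decrease to $\sigma_*$ tends to $1/2$. The doubled step increases $F$ by Lemma 4.2(iii). At the midpoint $X'=\frac12(X+Y)$, convexity bounds every piece other than $P_5$ by $7\bar\alpha\rho+O(\rho^2)$. Hence $F(X')=8\bar\alpha\rho+O(\rho^2)$, and

$$2\big(F(Y)-F(X')\big)>-\sigma_*/2.\tag{4.4}$$

For a convex function differentiable at $Y$, the derivative at $Y$ in the direction $Y-X$ is at least twice its value at $Y$ minus its value at $X'$. Thus (4.4) will supply the Wolfe inequality.

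*The choice of $\epsilon$.* Fix $\rho$ so that all the inequalities just checked are strict, and $\mu<\nu_0$. By continuity and compactness, they persist for a small rational $\epsilon>0$, uniformly in $u$. We may also assume that $\delta/\ell_4$ and $\beta'$ lie in $(0,2]$. Now $P_0,P_2,P_3$ equal $-\epsilon V\rho$ at $Y$, and the other pieces are negative there. Hence $-1<F(Y)<0$, after reducing $\rho$ or $\epsilon$ if necessary.

*The function.* Let $\mathcal X$ be the compact set consisting of $Y$, $X'$ and the points in the table. Put $P_7(x)=\|x\|^2-C$, with a rational $C\ge1+\max_{\mathcal X}\|x\|^2$. Let $f$ be the function given by Lemma A.1 for $P_0,\dots,P_7$, with a small rational width $\xi$.

This function is convex, semi-algebraic, and $C^2$ away from the origin. It satisfies $f(0)=0$, and $f\ge P_7$ makes its sublevel sets compact. It is not differentiable at the origin, since the gradients of both $P_0$ and $P_2$ are subgradients there.

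Consider the rescaled functions

$$f_j(x)=\rho^{-j}f(M^jJ^jx)\qquad(j\ge0).$$

This rescaling leaves $P_0,\dots,P_3$, $Q_\mu$, $Q_\nu$ and the function $r$ of Lemma A.1 unchanged. It fixes or exchanges $P_5$ and $P_6$. It multiplies the term $\zeta$ in $P_4$ by $\mu^{-j}\ge1$. The rescaled $P_7$ is at most $-1$ on $\mathcal X$.

On $\mathcal X$ we have $\zeta\le0$, and $\zeta=0$ wherever we used $P_4$ as a lower bound. So Lemma A.1 shows that one sufficiently small $\xi$ has the following effects for every $j$:

- Near each point in the table, $f_j$ equals the listed piece.
- The lower bounds at the doubled steps hold for $f_j$.
- We have $f_j(Y)<0$, and (4.4) holds for $f_j$.

In particular, $\min f<0$. By (4.1), applied with $f_{j+1}$, we also have $f_j=P_0$ near $X_4(u)$.

*The run.* Start BFGS for $f_j$ at $X_0(u)$ with the matrix $H_0$. If $u\in\Sigma$, Lemma 2.1 shows that it follows the cycle to $X_4(u)$, using

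$$1+(N+1)+(N-3)+1=2N$$

trials. By (4.1), (4.2) and invariance, the resulting state is the state $(X_0(T(u)),H_0)$ for $f_{j+1}$. Induction proves (a).

If instead $u=u_*$, the method visits $X_1(u_*)$, $X$ and $Y$, so $f(x_{4j+3})<0$. All later line searches terminate, and all later iterates lie in the open convex set $U=\{f<0\}$. This set excludes the origin, so $f$ is $C^2$ on it. Either some gradient vanishes, or Powell's theorem gives $f(x_k)\to\min f$. This proves (b).

Finally, if $T$ and $u_*$ are defined over the real algebraic numbers, every constant in the construction is algebraic. □

## 5. Undecidability.

A two-counter machine has finitely many states and two nonnegative integer counters. Each nonhalting state carries one instruction. It either increments a counter and jumps, or it tests a counter, jumping to one state if the counter is zero and otherwise decrementing it and jumping to another. We use Minsky's theorem [Min67, Chapter 14]: *for every recursively enumerable set $E\subset\mathbf N$, there is a two-counter machine that halts from the counter values $(2^m,0)$ if and only if $m\in E$.*

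LEMMA 5.1 (machines on the sphere). *Let $E\subset\mathbf N$ be recursively enumerable, and let $u_*=(0,0,1)$. There are a $C^2$ semi-algebraic map $T:S^2\to S^2$, defined over $\mathbf Q$, and a computable sequence of rational points $u^{(m)}\in S^2$ with the following property. If $m\notin E$, the orbit of $u^{(m)}$ stays in $\Sigma$ forever. If $m\in E$, it stays in $\Sigma$ until it reaches $u_*$.*

**Proof** Number the states of Minsky's machine $0,\dots,n-1$. Encode state $i$ with counters $(m_1,m_2)$ by the point

$$p=(1,0)+\frac1{100n}\big(2i+2^{-m_1},\;2^{-m_2}\big).$$

Each number $2^{-m_l}$ lies in $[0,1/2]$ or equals one, the latter exactly when the counter is zero. Thus the encoded configurations lie in $4n$ disjoint compact rectangles, some degenerate. On each rectangle belonging to a nonhalting state, one move of the machine is an affine map with rational coefficients. On the rectangles of a halting state, use the zero map.

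Multiply these affine maps by $C^2$ piecewise polynomial cutoffs, equal to one on their rectangles and with disjoint compact supports. The sum is a compactly supported $C^2$ map $\varphi:\mathbf R^2\to\mathbf R^2$.

The stereographic map

$$\pi(p)=\frac{(2p,\;1-\|p\|^2)}{1+\|p\|^2}$$

sends $0$ to $u_*$. It sends every rectangle into $\Sigma$, because $1\le\|p\|^2\le1.1$ there. Put $T=\pi\circ\varphi\circ\pi^{-1}$, with $T(-u_*)=u_*$. This map is constant near $-u_*$, so it is $C^2$. Let $u^{(m)}$ be the image under $\pi$ of the initial configuration for $m$. □

THEOREM 5.2 (convergence). *Let $E\subset\mathbf N$ be recursively enumerable. There is a convex semi-algebraic function $f:\mathbf R^9\to\mathbf R$, defined over the real algebraic numbers, that has compact sublevel sets and is $C^2$ except at one point $\bar x$, which is not a minimizer. There is also a computable sequence of points $x^{(m)}\in\mathbf Q^9$ such that, for all parameters satisfying (2.2), BFGS started at $x^{(m)}$ with $H_0=I$*

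- *succeeds, if $m\in E$;*
- *generates iterates converging to $\bar x$, if $m\notin E$.*

*In particular, there is one such function for which no algorithm decides whether BFGS succeeds from a given rational starting point.*

**Proof** Apply Theorem 4.3 to the map of Lemma 5.1. If $m\in E$, part (b) gives success. If $m\notin E$, part (a) holds for every $j$. The iterates within cycle $j$ are the points $M^jJ^jX_k(u_j)$, so the whole sequence converges to the origin.

Now substitute $x=(z_0,0)+RH_0^{1/2}\tilde x$ and divide the objective by $R^2$. The initial matrix becomes the identity, and the starting point becomes the rational point $x^{(m)}=(0,0,u^{(m)},0,0)$. For the last assertion, take $E$ to be the halting set. □

Even the successful runs can resemble failures for an arbitrarily long time.

COROLLARY 5.3 (delay). *In Theorem 5.2, suppose $E$ is not computable. For every computable function $K:\mathbf N\to\mathbf N$ there is an $m$ such that the run from $x^{(m)}$ succeeds, and yet*

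$$f(x_k)>f(\bar x)>\min f\qquad\text{for all }k\le K(m).$$

**Proof** By Theorem 4.3(a), if $f(x_k)\le f(\bar x)$, then the machine halts within $k$ moves. So if the corollary failed for $K$, we could decide whether $m\in E$ by running the machine for $K(m)$ moves. □

The difficulty here lies in the behavior of the method. The minimum value of $f$ itself is computable by quantifier elimination.

We return finally to the dichotomy for the absolute value: termination, or convergence at a fixed linear rate. As in [LO08, Section 3], we now stop the method when a trial point is the minimizer. The dichotomy reappears in higher dimensions, with the dyadic rationals replaced by an arbitrary recursively enumerable set.

THEOREM 5.4 (termination). *Let $E\subset\mathbf N$ be recursively enumerable. There is a convex semi-algebraic function $f:\mathbf R^9\to\mathbf R$, defined over the real algebraic numbers, that has compact sublevel sets and is $C^2$ except at its unique minimizer. There is also a computable sequence of points $x^{(m)}\in\mathbf Q^9$ such that, for all parameters satisfying (2.2), BFGS started at $x^{(m)}$ with $H_0=I$ terminates at the minimizer if and only if $m\in E$. If $m\notin E$, the accepted function values converge to the minimum with R-linear rate $1/\sqrt2$ per trial.*

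**Proof** Repeat the construction with $\epsilon=0$ and $V=Z=0$, so that $Y=0$. Take $P_7=\vartheta r$, where $r$ is the function in Lemma A.1 and $\vartheta>0$ is a small rational number. This piece is unchanged by the rescaling, and $f\ge\vartheta r$ makes the origin the unique minimizer.

Formula (4.3) and parts (i) and (ii) of Lemma 4.2 do not depend on the particular choice of $V$ and $Z$. So for small $\vartheta$, the table and the verification of the ordinary steps remain valid, as does the passage from $X_0(u_*)$ to $X$. No trial point in those steps is the origin, since each has $\omega\ne0$.

At $X$, equations (3.4) and (4.3) give

$$P_5(-X)-P_5(X)=-2\gamma^Tz_2=128\rho^2\Big(63\bar\alpha-\frac{\bar\alpha+\tau}{\tau}-1+\tau\Big)+O(\rho^3).$$

The expression in parentheses exceeds $600$, so this difference is positive for small $\rho$. The line search therefore rejects $t=1,\dots,1/32$, and its next trial point is the origin.

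If $m\notin E$, every $2N$ trials multiply the function value by $\rho=2^{-N}$, which gives the stated rate. The change of variables in the proof of Theorem 5.2 completes the argument. □

## 6. A Conjecture.

Our starting points lie on a two-dimensional surface, and the construction relies on exact cancellations. The results therefore say nothing about the almost sure behavior considered in [LO08, Conjecture 7.1]. We do not know whether the simulation can be made to attract an open set of initial data. Nor do we know the least dimension in which Theorem 5.2 holds.

The curvature of $Q_\nu$ is essential to our proof, since it lets the gradient depend continuously on the data. A piecewise linear function has only finitely many gradients, so it would need another way to process unbounded information. The matrix $H_k$, which we have taken care to restore, is the natural place to keep that information. We expect that this can be done, but we have no proof.

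CONJECTURE 6.1. *There is a convex piecewise linear function, with compact sublevel sets, for which no algorithm decides whether BFGS succeeds from a given rational starting point with $H_0=I$.*

## Appendix A. Smoothing a Maximum.

We use the standard regularized maximum, with a width that shrinks at the origin. Define

$$r(x)=\sqrt{b^2+v^2+\|\omega\|^4}.$$

This function is convex, being the Euclidean norm of a vector of nonnegative convex functions. It is positive and smooth away from the origin, and $r(Mx)=\rho r(x)$ and $r(Jx)=r(x)$.

LEMMA A.1. *Let $P_0,\dots,P_7$ be convex semi-algebraic functions on $\mathbf R^{2d+3}$. For $i=1,3$, suppose $P_i$ is a linear function plus $a_iQ^i(w,w')$, where $0\le a_i\le2$ and $Q^i$ is one of the functions in Lemma 4.1. Suppose the other $P_i$ are $C^2$ away from the origin.*

*Then for each $\xi>0$ there is a convex semi-algebraic function $f$, which is $C^2$ away from the origin, such that*

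$$\max_iP_i\le f\le\max_iP_i+10\xi r.$$

*Moreover, $f=P_k$ near any point $x\ne0$ at which $P_k>P_i+10\xi r$ for all $i\ne k$ and, if $k\in\{1,3\}$, also $Q^k>3\xi r$.*

**Proof** Define $\phi(t)=|t|/2$ for $|t|\ge1$, and $\phi(t)=(3+6t^2-t^4)/16$ for $|t|\le1$. This function is convex and $C^2$, with $|\phi'|\le1/2$ and $\phi(t)-t\phi'(t)\ge0$. Hence

$$m(p,q,s)=\frac{p+q}2+s\,\phi\Big(\frac{p-q}s\Big)\qquad(s>0),$$

extended by $m(p,q,0)=\max\{p,q\}$, is convex and nondecreasing in each argument. It lies between $\max\{p,q\}$ and $\max\{p,q\}+3s/16$, and it equals $\max\{p,q\}$ when $|p-q|\ge s$.

For convex functions $G$ and $G'$, the function $G\vee G'=m(G,G',\xi r)$ is therefore convex. It is $C^2$ at every nonzero point where both $G$ and $G'$ are.

First replace each $Q^i$ by $Q^i\vee2\xi r$. Near a point $x\ne0$ with $w=w'=0$, the new function equals $2\xi r$, so it is $C^2$ everywhere except at the origin. It lies between $Q^i$ and $Q^i+3\xi r$, and equals $Q^i$ near points where $Q^i>3\xi r$. Call the resulting pieces $\tilde P_i$, so that $P_i\le\tilde P_i\le P_i+6\xi r$.

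Now set

$$f=(\cdots(\tilde P_0\vee\tilde P_1)\vee\cdots)\vee\tilde P_7.$$

The seven operations add less than $2\xi r$ to the maximum away from the origin, which gives the bounds. Under the last hypothesis, $\tilde P_k=P_k$ near $x$, and it exceeds every other $\tilde P_i$ by more than $4\xi r$. It therefore exceeds the combination of the earlier pieces, and each later piece, by more than $\xi r$. Hence $f=P_k$ near $x$. □
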